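# Extinction, persistence and boundary peaks of nuisance algae under optimal sediment replenishment with discrete and random observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the long-run behavior of the optimally controlled sediment–algae model of Yoshioka, Tsujimura, Hamagami, Yaegashi and Yoshioka. Floods may follow any pure-jump subordinator, and no threshold form of the control is assumed. The fixed cost must avoid a Lebesgue-null set, and the algae disutility must vanish at least like a power at zero. We prove that the algae-free control problem alone decides whether optimal management can eradicate the algae. Hence no disutility, however large, makes eradication possible when it was not already. If the optimal control always refills an empty store, which holds under an explicit cost bound, one number separates extinction, null recurrence, and convergence to a unique persistent solution of the Fokker-Planck equation. That solution obeys an exact power law at zero population and, if floods are more frequent than observations, another at the carrying capacity. This gives a necessary and sufficient condition for divergent peaks at both ends. Finally, a non-logistic example shows that the refilling hypothesis cannot be dropped: penalizing the algae can make an optimal manager preserve a population that would otherwise die out.

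## 1. Introduction

This paper asks what happens to a nuisance population in the long run when a river is managed optimally. We describe the problem, review the relevant mathematics, and then state the results.

### 1.1 Problem background

Below a dam, floods scour benthic algae only while sediment is available. Yoshioka et al. [1] modeled this by a sediment store coupled to an algae population. A manager observes the river at Poisson times and may refill the store, trading its cost against sediment depletion and algae growth.

They solved the Hamilton-Jacobi-Bellman (HJB) and Fokker-Planck (FP) equations in an algae-free case and treated the coupled case numerically. The computed densities were bimodal, which suggested transitions between sparse and thick algae. They left open the distributional analysis of the FP equation, the accumulation of mass on the boundary under strong population decay, and floods of infinite activity.

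### 1.2 Mathematical background

Related replenishment models treat gradual transport, delay, ergodic costs and ambiguity [2-5], but have no algae variable. Without control, logistic growth with catastrophes is well understood [6, 7]. The principle that the growth rate at low density decides persistence underlies the theory in [8]. Boundary exponents equal to a switching rate divided by a contraction rate are known for randomly switched flows [9]. With control, eradication in the invasion model of [10] depends on the damages, and the invariant density of an optimally controlled one-dimensional diffusion is studied in [11].

Our difficulty is that the optimal feedback is two-dimensional, discontinuous and unknown. We show that it makes the log-population at refill times an asymptotically homogeneous Markov chain. Exponential tails of such chains go back to Borovkov and Korshunov; see [13]. We obtain them from Goldie's implicit renewal theorem [12]. To control near-ties in the HJB equation we vary the fixed cost, an idea related to the restart characterization of the Gittins index [14].

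### 1.3 Objectives and contributions

Under the standing assumptions of Section 2, and for almost every fixed cost, we prove the following.

- An eradication criterion that does not involve the algae disutility (Theorem 1).
- A classification of the long-run FP dynamics for optimal controls that always refill an empty store (Theorem 2).
- For those controls, both boundary exponents of the persistent stationary law, again independent of the disutility (Theorem 3).

Theorem 4 shows that without the refilling hypothesis, optimal control can itself create bistability. To our knowledge, these are the first rigorous long-run results for the coupled model.

Section 2 presents the model and Section 3 the main results. Section 4 applies them to the two rivers computed in [1], and Section 5 concludes. Proofs are in the Appendices.

## 2. Mathematical model

### 2.1 Stochastic differential equations

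The storage $X$ and the population $Y$ take values in $D=[0,1]^2$. Floods are the jumps of a driftless subordinator $L$ with Lévy measure $\nu\ne0$ and total rate $\lambda=\nu((0,\infty))\in(0,\infty]$. A flood of size $z$ moves $(x,y)$ to $(x-x\wedge z,\ ye^{-\xi(x\wedge z)})$, where $\xi>0$. The algae otherwise grow at the rate $f(y)$. We assume

$$f\in C^2[0,1],\quad f(0)=f(1)=0,\quad f>0\text{ on }(0,1),\quad G:=f'(0)>0,\quad H:=-f'(1)>0 .$$

Observations occur at the times $\tau_1<\tau_2<\cdots$ of an independent Poisson process $N$ of rate $\Lambda$. At each of them the manager may reset $X$ to 1. Decisions are adapted to $(L,N)$, and paths are right-continuous.

Let $M_t$ be the sediment flushed up to time $t$. If there is no refill in $(s,t]$, then $X_t=(X_s-L_t+L_s)^+$ and $M_t-M_s=X_s-X_t$. If $Y_0=0$, then $Y\equiv0$. Otherwise $W=-\log Y$ solves

$$W_t=W_0-\int_0^th(W_s)\,ds+\xi M_t,\qquad h(w)=e^wf(e^{-w}). \tag{1}$$

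The function $h$ is $C^1$ and Lipschitz, with $\bar G:=\sup h<\infty$. It satisfies $h(w)=G+O(e^{-w})$ at infinity and $h(w)=Hw+O(w^2)$ at zero.

Set $\ell_t=L_t\wedge1$ and $T=\inf\{t:L_t\ge1\}$. Let $\bar\sigma$ be the first observation time after $T$. Since $\mathbb P(T>t)\le e^s\,\mathbb Ee^{-sL_t}$ for all $s>0$,

$$\mathbb Ee^{bT}<\infty\ \ (b<\lambda),\qquad \mathbb Ee^{b\bar\sigma}<\infty\ \ (b<\lambda\wedge\Lambda). \tag{2}$$

We write $\chi$ for indicators. The letter $C$ denotes constants in $(0,\infty)$ that may differ at each occurrence.

### 2.2 Hamilton-Jacobi-Bellman equation

Fix $\delta,c,d>0$. The disutility $S$ is continuous and nondecreasing, with $0\le S(y)\le Cy^{a_0}$ for some $a_0>0$. The value function is

$$\Phi(x,y)=\inf\mathbb E^{x,y}\Big[\int_0^\infty e^{-\delta t}\big(\chi_{\{X_t=0\}}+S(Y_t)\big)dt+\sum_{\text{refills}}e^{-\delta\tau_k}\big(c(1-X_{\tau_k-})+d\big)\Big].$$

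The gain from refilling is $F(x,y)=\Phi(x,y)-\Phi(1,y)-c(1-x)-d$. At the observation times we have a two-action Markov decision problem with discount factor $\omega=\Lambda/(\Lambda+\delta)$. By discounted dynamic programming [15], $\Phi$ is the unique bounded Borel solution of the integrated HJB equation

$$\Phi(x,y)=\mathbb E^{x,y}\Big[\int_0^{\tau_1}e^{-\delta t}\big(\chi_{\{X_t=0\}}+S(Y_t)\big)dt+e^{-\delta\tau_1}(\Phi-F^+)(X_{\tau_1-},Y_{\tau_1})\Big]. \tag{3}$$

Let $R$ be a Borel set with $\{F>0\}\subset R\subset\{F\ge0\}$. Refilling exactly when the observed state lies in $R$ is optimal, and we call $R$ an *optimal feedback*. It uses only observed states, so $\Phi$ is also the value function of [1].

The algae-free functions $\Phi_0=\Phi(\cdot,0)$ and $F_0=F(\cdot,0)$ do not depend on $f$, $\xi$ or $S$. We call $d$ *regular* if

$$\mathbb E\sum_{\tau_k\le\bar\sigma}|F_0(1-\ell_{\tau_k})|^{-\epsilon}<\infty\quad\text{for some }\epsilon>0. \tag{4}$$

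This implies $F_0(0)\neq0$.

***Proposition 1***

*(a) For given $\nu,\Lambda,\delta,c$, almost every $d>0$ is regular.*

*(b) There is $a>0$ such that $|F(x,y)-F_0(x)|\le Cy^a$ on $D$.*

*(c) There is $x_*<1$ such that $F(x,y)<0$ whenever $x>x_*$.*

*(d) We have $F(0,y)>0$ for all $y$ if*

$$c+d<\mathbb E\int_0^Te^{-(\delta+\Lambda)t}dt. \tag{5}$$

### 2.3 Fokker-Planck equation

We use the weak form of the equation, which allows mass on every boundary. Let $\mathcal T$ be the set of Lipschitz functions $\psi$ on $D$ with $\partial_y\psi$ continuous. Set

$$\mathcal A\psi=f\,\partial_y\psi+\int\big[\psi(x-x\wedge z,ye^{-\xi(x\wedge z)})-\psi(x,y)\big]\nu(dz),\qquad \mathcal B\psi=\Lambda\chi_R\,[\psi(1,y)-\psi(x,y)].$$

A solution is a measurable family of probability measures $P_t$ on $D$ such that

$$P_t\psi=P_0\psi+\int_0^tP_s(\mathcal A\psi+\mathcal B\psi)\,ds,\qquad\psi\in\mathcal T. \tag{6}$$

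***Proposition 2***

*For every Borel set $R$ and every $P_0$, the law of $(X_t,Y_t)$ is the unique solution of (6).*

## 3. Long-run dynamics

Suppose that $F_0(0)>0$. Starting from a full store, the algae-free manager first refills at

$$\sigma=\min\{\tau_k:F_0(1-\ell_{\tau_k})>0\}\le\bar\sigma .$$

Define

$$Z=\xi\ell_\sigma-G\sigma,\qquad \rho=G-\xi\,\frac{\mathbb E\ell_\sigma}{\mathbb E\sigma}=-\frac{\mathbb EZ}{\mathbb E\sigma},\qquad \varphi(s)=\mathbb Ee^{sZ}. \tag{7}$$

We have $Z\le\xi$. Also $\mathbb P(Z>0)>0$, because the store can be emptied and observed arbitrarily soon. Hence, if $\rho>0$, there is a unique $\kappa>0$ with $\varphi(\kappa)=1$. **Neither $\rho$ nor $\kappa$ depends on $S$.**

### 3.1 Extinction and persistence

***Theorem 1***

*Let $d$ be regular and let $R$ be any optimal feedback.*

*(a) If $F_0(0)>0$ and $\rho<0$, then $\inf_x\mathbb P^{x,y}(t^{-1}\log Y_t\to\rho)\to1$ as $y\downarrow0$.*

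*(b) In every other case there is $y_0>0$ such that $\limsup_{t\to\infty}Y_t\ge y_0$ almost surely, from every state with $y>0$.*

***Theorem 2***

*Let $d$ be regular and let $R$ be an optimal feedback containing the line $x=0$, as every optimal feedback does under (5). Then $F_0(0)>0$, and the following hold whenever $Y_0>0$ almost surely.*

*(i) If $\rho<0$, then $t^{-1}\log Y_t\to\rho$ almost surely.*

*(ii) If $\rho=0$, then $Y_t\to0$ in probability, but $\limsup_{t\to\infty}Y_t=1$ almost surely.*

*(iii) If $\rho>0$, then (6) has exactly one stationary solution $P_\infty$ without mass on $y=0$, and $P_t\to P_\infty$ in total variation.*

*In cases (i) and (ii), every stationary solution is concentrated on $y=0$.*

### 3.2 Boundary behavior of the stationary law

***Theorem 3***

*Assume case (iii) of Theorem 2 and set $\beta=(\lambda\wedge\Lambda)/H$. Under $P_\infty$, $Y$ has a density $\pi$. The restrictions of $P_\infty$ to $x=0$ and $x=1$ have densities $q$ and $r$, with $r=0$ if $\lambda=\infty$. Suitable versions satisfy the following.*

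*(a) As $y\downarrow0$, $P_\infty(Y\le y)\sim Cy^\kappa$ and $q(y)\sim Cy^{\kappa-1}$. If $\lambda<\infty$, then also $r(y)\sim Cy^{\kappa-1}$ and $\pi(y)\sim Cy^{\kappa-1}$.*

*(b) Let $\lambda>\Lambda$. As $y\uparrow1$, $P_\infty(Y\ge y)\sim C(1-y)^\beta$ and $q(y)\sim C(1-y)^{\beta-1}$. If $\lambda<\infty$, then also $r/q\to\Lambda/(\lambda-\Lambda)$ and $\pi/q\to\lambda/(\lambda-\Lambda)$.*

*(c) Let $\lambda\le\Lambda$. As $y\uparrow1$, both $r(y)$ and $\pi(y)$ equal $(1-y)^{\beta-1+o(1)}$.*

*In particular, for $\lambda>\Lambda$, the density $q$ diverges at both ends if and only if*

$$\mathbb Ee^{\xi\ell_\sigma-G\sigma}>1\quad\text{and}\quad\Lambda<H. \tag{8}$$

*The same criterion holds for $r$ and $\pi$ if $\Lambda<\lambda<\infty$.*

The lower peak comes from runs of rapid flushing, and the upper peak from long unobserved periods with an empty store. Both occur within a single ergodic regime.

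### 3.3 Bistability created by optimal control

By Theorem 1, the disutility cannot make eradication possible. It can, however, prevent it.

***Theorem 4***

*Let $\delta=\Lambda=1$, $\xi=2$, $c=1/4$, and let $\nu$ be the unit mass at $1/2$. There are smooth $f$ and $S$ satisfying the standing assumptions, a number $y_1\in(0,1)$, and an open interval of regular values of $d$ with the following properties.*

*(a) With disutility zero, every optimal feedback gives $Y_t\to0$ almost surely from every state.*

*(b) With disutility $S$, every optimal feedback gives $Y_t\ge e^{-4}y_1$ for all $t$ whenever $Y_0\ge y_1$. Nevertheless, $\mathbb P^{x,y}(Y_t\to0)\to1$ as $y\downarrow0$.*

The manager in this example leaves the store empty at intermediate populations, in order to have fresh sediment when flushing is most effective. This creates a band that the population can never cross downward.

***Remark 1***

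Keep these sediment data, but take $f(y)=Gy(1-y)$ with $2/3<G<3/4$. Refilling at every observation flushes sediment at the mean rate $3/8$, so it eradicates the algae by (1). The algae-free optimal rate is $1/3$ (Appendix E), so $\rho>0$. Eradication is therefore feasible, yet no optimal feedback achieves it for any admissible $S$.

## 4. Application

Section 4.2 of [1] uses $f(y)=0.4y(1-y)$, $\xi=16.8$, $\Lambda=\delta=0.15$, $c=0.30$, $d=0.15$, and

$$\nu(dz)=\frac{\theta e^{-\theta z}}{1-e^{-\theta}}\chi_{\{0<z<1\}}\,dz,\qquad\theta\in\{50,60\}.$$

***Proposition 3***

*For these data and every admissible $S$, the cost $d$ is regular, (5) holds, and $\rho>0$. The densities $q,r,\pi$ diverge like $(1-y)^{-5/8}$ as $y\uparrow1$. As $y\downarrow0$, they diverge if $\theta=50$ and tend to zero if $\theta=60$.*

The computations in [1] show a weaker small-population peak for $\theta=60$. Proposition 3 shows that the two rivers lie on opposite sides of the transition $\kappa=1$.

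It also limits numerical accuracy. On a uniform mesh of size $\Delta$, every piecewise constant approximation of $q$ has $L^1$ error at least $C\Delta^{3/8}$ for small $\Delta$, from the last cell alone. The first-order convergence seen in the algae-free case therefore cannot carry over.

## 5. Conclusions

For regular fixed costs, the algae-free problem decides whether optimal management can eradicate the algae. When an empty store is always refilled, that problem also determines the long-run regime and, together with $\lambda$, $\Lambda$ and $H$, the boundary exponents. Otherwise optimal control can split the dynamics into two regimes.

We have not treated the exceptional fixed costs or counted interior modes, and Theorem 3(c) gives only the exponent. We do not know whether the phenomenon of Theorem 4 occurs with logistic growth.

## Appendices

### Appendix A: Proof of Proposition 1

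(a) Put $B=\Phi_0(1)+d$. Equation (3) at $y=0$ becomes

$$F_0(x)=g(x)-(1-\omega)B+\mathbb E^x\big[e^{-\delta\tau_1}\min\{F_0(X_{\tau_1-}),0\}\big],$$

where $g$ does not depend on $d$. Let $d'>d$ and $\Delta=\sup_x[F_0(x;d')-F_0(x;d)]$. The number $B$ increases by at least $d'-d$, so $\Delta\le-(1-\omega)(d'-d)+\omega\Delta^+$. Hence

$$F_0(x;d')-F_0(x;d)\le-(1-\omega)(d'-d). \tag{9}$$

The set $\{d:|F_0(x;d)|\le u\}$ therefore has measure at most $2u/(1-\omega)$. So the integral of $|F_0(x;d)|^{-1/2}$ over a bounded interval of $d$ is bounded uniformly in $x$. The function $F_0$ is Lipschitz in $d$, hence jointly measurable, and $\mathbb EN_{\bar\sigma}<\infty$. Tonelli's theorem gives (4) for almost every $d$.

(b) Choose $a\in(0,a_0]$ with $a\bar G<\delta$. Every control gives $Y_t\le ye^{\bar Gt}$, and its sediment costs do not depend on $y$. Thus $0\le\Phi(x,y)-\Phi_0(x)\le Cy^a$.

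(c) From $(x,y)$, use the refill times of a control for $(1,y)$. The stores differ by at most $1-x$ until the first refill and coincide afterwards. The flushed amounts always differ by at most $1-x$. By (1) and Gronwall's lemma, the populations differ by at most $\xi(1-x)e^{Ct}$. With $\omega_S$ the modulus of continuity of $S$,

$$\Phi(x,y)-\Phi(1,y)\le c(1-x)+\int_0^\infty e^{-\delta t}\big[\mathbb P(x\le L_t<1)+\omega_S(\xi(1-x)e^{Ct})\big]dt .$$

The right side tends to zero as $x\uparrow1$, so it is eventually less than $d$.

(d) From $(1,y)$, use the refill times of a control for $(0,y)$. The difference of the flushed amounts is nondecreasing, so by (1) the population is no larger. The refills cost no more, and the depletion penalty is saved on $[0,T\wedge\tau_1)$. Hence $\Phi(0,y)-\Phi(1,y)\ge\mathbb E\int_0^Te^{-(\delta+\Lambda)t}dt$. ∎

### Appendix B: Proof of Proposition 2

Dynkin's formula holds on $\mathcal T$. For $\lambda=\infty$, delete the small jumps between observations and pass to the limit using the Lipschitz bound. So the law of the process solves (6).

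Let $U_t$ be the semigroup without refills. Pathwise, the state at time $t$ is Lipschitz in $(x,y)$ with a deterministic constant. The derivative $\partial_yY_t=\exp(-\xi M_t+\int_0^tf'(Y_s)ds)$ is bounded and continuous in $(x,y)$. Thus $U_t$ is Feller and preserves $\mathcal T$. Since $\mathcal A\mathcal T\subset C(D)$, the map $t\mapsto U_t\psi$ is $C^1$ in the supremum norm for $\psi\in\mathcal T$, with derivative $\mathcal AU_t\psi$.

Testing (6) with $U_{t-s}\psi$ along partitions of $[0,t]$ gives

$$P_t\psi=P_0U_t\psi+\int_0^tP_s\mathcal BU_{t-s}\psi\,ds .$$

Since $\mathcal T$ is dense in $C(D)$, two solutions with the same initial value satisfy $\|P_t-P_t'\|\le2\Lambda\int_0^t\|P_s-P_s'\|ds$ in total variation. They are therefore equal. ∎

### Appendix C: Proofs of Theorems 1 and 2

In C.1–C.3, $d$ is regular, $F_0(0)>0$, and $R$ is any Borel set with these properties:

- (R1) $R$ contains the line $x=0$.
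- (R2) $R\subset\{x\le x_*\}$ for some $x_*<1$.
- (R3) For some $C_0,a>0$: whenever $|F_0(x)|>C_0y^a$, we have $(x,y)\in R$ if and only if $F_0(x)>0$.

By Proposition 1, this covers Theorem 2. There $F_0(0)>0$ because $(0,0)\in R$ and $F_0(0)\ne0$.

**C.1 One cycle**

Start from $X_0=1$ and $W_0=w$, using the same $(L,N)$ as in (7). Let $\sigma_w$ be the first refill time and $Z_w=W_{\sigma_w}-w$. By (R1),

$$\sigma_w,\sigma\le\bar\sigma,\qquad-\bar G\bar\sigma\le Z_w,Z\le\xi. \tag{10}$$

***Lemma 1***

*There are $\gamma>0$ and events $\Omega_w$ with $\mathbb P(\Omega_w^c)\le Ce^{-2\gamma w}$ on which $\sigma_w=\sigma$ and $\sup_{t\le\sigma}|W_t-w-\xi\ell_t+Gt|\le Ce^{-\gamma w}$. For each $s\ge-\gamma$, $\varphi(s)$ is finite and*

$$\mathbb E\big[|\sigma_w-\sigma|+|Z_w-Z|+|e^{sZ_w}-e^{sZ}|\big]\le C_se^{-\gamma w}. \tag{11}$$

*Proof.* Let $\Omega_w$ be the event that $\bar\sigma\le w/(2\bar G)$ and $|F_0(1-\ell_{\tau_k})|>C_0e^{-aw/2}$ for all $\tau_k\le\bar\sigma$. By (2), (4) and Markov's inequality, its complement has exponentially small probability.

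On $\Omega_w$ we have $Y_t\le e^{-w/2}$ up to time $\bar\sigma$. So (R3) gives $\sigma_w=\sigma$, and (1) bounds the supremum by $Cwe^{-w/2}$. Choose $\gamma<1/2$ small enough that also $\mathbb Ee^{2\gamma\bar G\bar\sigma}<\infty$. Then (11) follows from (10), using the mean value theorem on $\Omega_w$ and the Cauchy–Schwarz inequality on its complement. ∎

Let $t_n$ be the refill times. The levels $V_n=W_{t_n}$ form a Markov chain on $[0,\infty)$ whose increment from $w$ has the law of $Z_w$.

Call a cycle *quick* if $\tau_1=\bar\sigma\le\xi/(2\bar G)$, with time measured from its start. This has a positive probability that does not depend on $w$. In a quick cycle, $Z_w\ge\xi/2$, and $W\ge w+\xi/2$ whenever the store is empty. Arbitrarily long runs of quick cycles occur, so

$$\limsup_nV_n=\infty\quad\text{almost surely.} \tag{12}$$

**C.2 Regeneration**

Let $o$ be the state $X=0$, $W=\xi/4$, and let $\zeta$ be the first positive time at which it is visited. Successive visits are regeneration times. A quick cycle does not visit $o$, and a cycle that does visit $o$ ends at a level at most $\xi/4$.

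***Lemma 2***

*(a) For each $b$, the state $o$ is visited within a fixed time with probability bounded below, uniformly over states with $W\le b$. If $X=1$, the visit can be required to precede the first refill.*

*(b) Starting from $o$, the law of $\zeta$ has a nonzero absolutely continuous part.*

*Proof.* (a) Suppose $X=1$, $T\le\xi/(2\bar G)$, and no observation occurs before $T$. Then $W_T\in[\xi/2,b+\xi]$. The flow reaches $o$ in a bounded further time if there is still no observation. From any other $X$, the first refill occurs by time $\bar\sigma$ at a level at most $b+\xi$.

(b) The first refill occurs at $\tau_1=u$, at a level in $(0,\xi/4)$ that is $C^1$ in $u$. Fix a subsequent flood path with depletion time $T\le\xi/(2\bar G)$. The level at depletion is a $C^1$ function $\Psi(u)\in[\xi/2,2\xi]$. With positive conditional probability no further observation intervenes, and then

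$$\zeta=g(u):=u+T+\int_{\xi/4}^{\Psi(u)}\frac{dv}{h(v)}.$$

Since $g(u)-u$ is bounded, the open set $\{g'>0\}$ is nonempty. The exponential law of $u$, restricted to this set, has an absolutely continuous image under $g$. Integrating over flood paths proves the claim. ∎

**C.3 Proof of Theorem 2**

Below, $b\ge\xi$ is a sufficiently large constant and $n_b$ is the first index with $V_n\le b$.

(i) Here $\mathbb EZ>0$. Choose $s\in(0,\gamma]$ with $\varphi(-s)<1$. By (11), $e^{-sV_n}$ is a supermartingale while $V_n>b$. So, starting from level $w$,

$$\mathbb P(\inf_nV_n< b')\le e^{-s(w-b')},\qquad b'\ge b. \tag{13}$$

Together with (12), this gives $V_n\to\infty$. By (11), the conditional means of $V_{n+1}-V_n$ and $t_{n+1}-t_n$ tend to $\mathbb EZ$ and $\mathbb E\sigma$. Their conditional second moments are bounded by (10). The martingale strong law gives $V_n/n\to\mathbb EZ$ and $t_n/n\to\mathbb E\sigma$. On $[t_n,t_{n+1}]$ we have $|W_t-V_n|\le\xi+\bar G(t_{n+1}-t_n)=o(n)$. Hence $W_t/t\to-\rho$.

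(ii) Here $\mathbb EZ=0$. Put $s=\gamma/2$, so that $\varphi(-s)>1$ by Jensen's inequality. By (11),

$$\mathbb EZ_w=o(e^{-sw}),\qquad\mathbb Ee^{-s(w+Z_w)}-e^{-sw}=(\varphi(-s)-1+o(1))e^{-sw}.$$

Until $n_b$, therefore, $1+V_n-e^{-sV_n}$ is a nonnegative supermartingale and $V_n+e^{-sV_n}$ is a submartingale.

The first fact and (12) imply $n_b<\infty$ almost surely from every level. By Lemma 2(a), $o$ is visited infinitely often. Arbitrarily long observation-free periods follow some of these visits, so $\limsup Y_t=1$.

The submartingale has increments with bounded conditional absolute means. If $\mathbb En_b$ were finite from a level $w>b+1$, optional stopping would give $w\le b+1$. So $\mathbb En_b=\infty$ from such levels. From $o$, a run of quick cycles reaches such a level before $\zeta$. The mean number of refills before $\zeta$ is thus infinite, and $\Lambda\mathbb E^o\zeta=\mathbb E^oN_\zeta=\infty$.

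By Lemma 2(b) and Blackwell's renewal theorem, the probability of visiting $o$ in $[t,t+u]$ tends to zero for each fixed $u$. Lemma 2(a) now gives $\mathbb P(W_t\le b')\to0$ for every $b'$.

(iii) For $w>b$ we have $\mathbb EZ_w\le\mathbb EZ/2<0$. The mean number of steps from $w$ to $[0,b]$ is therefore at most $2w/|\mathbb EZ|$. Since $Z_w\le\xi$, return times to $[0,b]$ have bounded means. By Lemma 2(a), the number of refills before $\zeta$ has finite mean. By (10), so does $\zeta$.

We use the following result [16, Chapter VI, Theorem 1.2 and Corollary 1.4]. A regenerative process whose cycle length has finite mean and a nonzero absolutely continuous part converges in total variation to its normalized cycle occupation measure. This limit $P_\infty$ is invariant and attracts every law on $\{y>0\}$.

Proposition 2 translates these conclusions into the statements about (6). ∎

**C.4 Proof of Theorem 1**

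Suppose $F_0(0)>0$. The set $R'=R\cup\{x=0\}$ satisfies (R1)–(R3). By Proposition 1(b), it agrees with $R$ on $\{y\le y_0\}$ for some $y_0\in(0,1)$. The two controlled processes coincide until $Y$ exceeds $y_0$.

Let $\rho<0$. Under $R'$, we have $V_1\ge W_0-\bar G\bar\sigma$. Also $\inf_tW_t\ge\inf_nV_n-\xi$, because $W$ rises by at most $\xi$ between refills. By (13), $Y$ stays below $y_0$ forever with probability tending to one as $y\downarrow0$, uniformly in $x$. This and case (i) prove (a).

Let $\rho\ge0$. Under $R'$, the state $o$ is recurrent, so $Y$ exceeds $y_0$ almost surely from every state with $y>0$. The same then holds under $R$. The Markov property at integer times gives (b).

Finally, suppose $F_0(0)<0$. Choose $y_0\in(0,1)$ with $F(0,y)<0$ for $y\le y_0$. Infinitely many intervals between observations contain an increment of $L$ of at least 1, so the store is empty at arbitrarily late times. It is not refilled until $Y>y_0$. This proves (b). ∎

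### Appendix D: Proof of Theorem 3

**D.1 Representations**

Let $\Pi$ be the normalized mean counting measure of the refill levels between two visits to $o$. Regeneration shows that empirical averages of $V_n$ converge to $\Pi$, and that time averages converge to $P_\infty$. The martingale strong law then shows that $\Pi$ is invariant for $V_n$, and that for bounded Borel $g$,

$$P_\infty g=\frac1m\,\mathbb E\int_0^{\sigma_V}g(X_t,W_t)\,dt,\qquad m=\mathbb E\sigma_V. \tag{14}$$

Here the cycle starts from a level $V$ with law $\Pi$, independent of $(L,N)$. Starting from $o$, the process $W$ stays positive, so neither $\Pi$ nor $P_\infty$ charges $W=0$.

Set $J(dv)=m^{-1}\mathbb P(T<\sigma_V,\ W_T\in dv)$ and $\Theta(w)=\int_w^1dv/h(v)$. Without flushing, $\Theta(W_t)$ increases at unit speed. The line $x=0$ is left at rate $\Lambda$ by (R1). The line $x=1$ is left at rate $\lambda$ by (R2), and immediately if $\lambda=\infty$. With $w=-\log y$, (14) therefore gives

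$$f(y)q(y)=\int_{(w,\infty)}e^{-\Lambda(\Theta(w)-\Theta(v))}J(dv), \tag{15}$$

and, for $\lambda<\infty$,

$$f(y)r(y)=\frac1m\int_{(w,\infty)}e^{-\lambda(\Theta(w)-\Theta(v))}\Pi(dv)=\lambda P_\infty(X=1,W\le w)-\frac{\Pi((0,w])}m. \tag{16}$$

Next, test the stationary equation with $\psi=\psi(y)$, writing each jump of $\psi$ as an integral of $\psi'$. Fubini's theorem shows that $Y$ has a density $\pi$ with

$$f(y)\pi(y)=\int\bar\nu\Big(\frac{w-W}\xi\Big)\chi_{\{0<w-W<\xi X\}}\,dP_\infty,\qquad\bar\nu(z)=\nu((z,\infty)). \tag{17}$$

**D.2 The tail of $\Pi$**

For $0<s<\kappa$, (10) and (11) give $\mathbb Ee^{s(w+Z_w)}\le\alpha e^{sw}+C$ with $\alpha<1$. Iteration, truncation and invariance yield $\mathbb Ee^{sV}<\infty$.

Goldie's theorem [12, Theorem 2.3] states the following. Let $A>0$ be independent of $U$, with $\mathbb EA^\kappa=1$, $\mathbb EA^\kappa\log^+A<\infty$, and $\log A$ non-arithmetic. If

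$$\int_0^\infty|\mathbb P(U>t)-\mathbb P(AU>t)|\,t^{\kappa-1}dt<\infty,$$

then $t^\kappa\mathbb P(U>t)$ has a finite limit.

Take $A=e^Z$ and $U=e^V$. On $\{\tau_1>T\}$, the variable $Z$ contains the independent exponential term $-G(\bar\sigma-T)$, so it is non-arithmetic. Since $V+Z_V$ has the law of $V$, the integral is at most

$$\kappa^{-1}\mathbb E\big|e^{\kappa(V+Z_V)}-e^{\kappa(V+Z)}\big|\le C\,\mathbb Ee^{(\kappa-\gamma)V}<\infty .$$

Therefore

$$e^{\kappa u}\Pi((u,\infty))\to C_*\in[0,\infty). \tag{18}$$

To prove $C_*>0$, choose $s\in((\kappa-\gamma)^+,\kappa)$ and set $g(w)=e^{\kappa w}-e^{sw}$. This function is increasing. By (11), its mean increment is at least $(1-\varphi(s)-o(1))e^{sw}$, which is positive above some $b\ge\xi$.

Start in $(b+1,u]$ and stop on leaving $(b,u]$. Optional stopping gives

$$g(b+1)\le g(b)+e^{\kappa(u+\xi)}\,\mathbb P(\text{exit above }u).$$

From $o$, quick cycles reach a level above $b+1$ with a fixed positive probability. Neither they nor a subsequent exit above $u$ visit $o$. Hence $\Pi((u,\infty))\ge Ce^{-\kappa u}$ for large $u$.

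**D.3 Proof of (a)**

Let $g(x,v)$ be bounded and Borel, vanish for $v\le-\xi$, and have countably many discontinuities in $v$ for each $x$. We claim that

$$e^{\kappa u}\int g(X,W-u)\,dP_\infty\to\frac{C_*}m\int_{\mathbb R}\kappa e^{-\kappa v}\,\mathbb E\int_0^\sigma g(1-\ell_t,\ v+\xi\ell_t-Gt)\,dt\,dv. \tag{19}$$

In (14), only starting levels $u+v$ with $v>-2\xi$ contribute. On that half-line, $e^{\kappa u}\Pi(u+dv)$ converges weakly to $C_*\kappa e^{-\kappa v}dv$ by (18). The expected cycle integrals are bounded by $\|g\|_\infty\mathbb E\bar\sigma$.

By Fubini's theorem, for almost every $v$ the limiting path spends no time at a discontinuity of $g$. For such $v$, Lemma 1 shows that the expected cycle integral from $u+v_u$ converges to the inner expectation in (19) whenever $v_u\to v$. The extended continuous mapping theorem proves (19).

Taking $g=\chi_{\{v\ge0\}}$ gives the asymptotics of $P_\infty(Y\le y)$. If $\lambda<\infty$, taking $g=\bar\nu(-v/\xi)\chi_{\{-\xi x<v<0\}}$ and using (17) gives $f(y)\pi(y)\sim Cy^\kappa$. Both limits are positive.

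The same argument at the single time $T$ gives

$$e^{\kappa u}J((u,\infty))\to\frac{C_*}m\,\mathbb E\big[e^{\kappa(\xi-GT)};T<\sigma\big]>0 .$$

Also $\Theta(w)-\Theta(w+v)\to v/G$ locally uniformly as $w\to\infty$. So (15) gives $fq\sim Cy^\kappa$, and for $\lambda<\infty$ (16) gives $fr\sim Cy^\kappa$. Since $f(y)\sim Gy$, this proves (a).

**D.4 Proof of (b) and (c)**

For $H'>H$, choose $w_0>0$ with $h(w)\le H'w$ on $[0,w_0]$. During a cycle,

$$W_t\ge e^{-H't}\min\{w_0,\ V+\xi\ell_t\}. \tag{20}$$

Indeed, if $W$ stays below $w_0$ up to time $t$, this follows from (1). Otherwise, compare $W$ with the flow started at $w_0$.

Let $\lambda>\Lambda$. Choose $\beta'>\beta$ and $H'>H$ with $\beta'H'<\lambda$. By (20) and (R2), $W_{T\wedge\sigma_V}\ge Ce^{-H'T}$. So (2) gives

$$\int v^{-\beta'}J(dv)<\infty,\qquad\mathbb P(\sigma_V<T,\ W_{\sigma_V}\le w)=O(w^{\beta'}). \tag{21}$$

As $w\downarrow0$, $\Theta(w)+H^{-1}\log w$ converges. Thus (15), (21) and monotone convergence give $fq\sim\Lambda C_1w^\beta$ for some $C_1\in(0,\infty)$. Since $f(y)\sim Hw$ and $w\sim1-y$, this proves the claim for $q$. It also gives $P_\infty(X=0,W\le w)\sim C_1w^\beta$.

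Refills of an empty store contribute the measure $m\Lambda P_\infty(X=0,W\in\cdot)$ to $\Pi$. The other refills are negligible by (21). Hence

$$\Pi((0,w])\sim m\Lambda C_1w^\beta,\qquad\Pi((0,w])\le Cw^\beta\ \text{ for all }w>0. \tag{22}$$

For $\lambda<\infty$, dominated convergence now yields

$$P_\infty(X=1,W\le w)=\frac1m\int_0^\infty e^{-\lambda t}\,\mathbb P(\Theta(V)\ge\Theta(w)-t)\,dt\sim\frac{\Lambda C_1}{\lambda-\Lambda}w^\beta .$$

For the interior, (14) and (20) give

$$mP_\infty(0<X<1,W\le w)\le\int_0^\infty\mathbb P\big(0<L_t<1,\ \min\{w_0,V+\xi L_t\}\le we^{H't}\big)dt .$$

Divide the integrand by $w^\beta$. By independence and (22), the result is at most $Ce^{\beta H't}\mathbb P(T>t)$, which is integrable. For fixed $t$ and small $w$, it is at most $Ce^{\beta H't}\mathbb P(0<\xi L_t\le we^{H't})$, which tends to zero. The interior mass is therefore $o(w^\beta)$.

This proves the asymptotics of $P_\infty(Y\ge y)$. For $\lambda<\infty$, (16) and (17) give

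$$fr\sim\frac{\Lambda^2C_1}{\lambda-\Lambda}w^\beta,\qquad f\pi\sim\frac{\lambda\Lambda C_1}{\lambda-\Lambda}w^\beta,$$

which completes (b). Criterion (8) follows because $\kappa<1$ exactly when $\varphi(1)>1$.

Now let $\lambda\le\Lambda$. Restricting the integral in (16) to $v>1$ gives $fr\ge Cw^\beta$ for small $w$. Then (17) gives $f\pi\ge\bar\nu(w/\xi)P_\infty(X=1,W<w)\ge Cw^\beta$.

Conversely, $fr$ and $f\pi$ are both at most $\lambda P_\infty(W\le w)$. For $0<s<\beta$, choose $H'>H$ with $sH'<\lambda$. By (20) and (R2), $W_{\sigma_V}\ge Ce^{-H'\bar\sigma}$, so $\mathbb EV^{-s}<\infty$ by invariance. By (14) and (20),

$$\int W^{-s}dP_\infty\le\frac1m\,\mathbb E(w_0\wedge V)^{-s}\ \mathbb E\int_0^{\bar\sigma}e^{sH't}dt<\infty .$$

Thus $P_\infty(W\le w)=O(w^s)$ for every such $s$, which proves (c). ∎

### Appendix E: Proof of Theorem 4

After the first refill, $X\in\{0,\frac12,1\}$. The number $n_s$ of floods up to time $s$ is a Poisson process of rate 1. Each flood with $X>0$ raises $W$ by 1. Call a refill at $x=\frac12$ a *top-up*.

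**E.1 Sediment costs**

First take $d=\frac12$. Never refilling costs $1,\frac12,\frac14$ at $x=0,\frac12,1$. These values solve (3) at $y=0$, with $F_0(0)=0$ and $F_0(\frac12)=-\frac38$. By Dynkin's formula, the depletion and refill costs of any control add up to

$$\Phi_0(x)+\tfrac38\,\mathbb E\sum_{\text{top-ups}}e^{-\tau_k}. \tag{23}$$

Let $v_x(t)$ be the least value of $\mathbb P^x(X_t=0)$ among controls without top-ups. Finite-state dynamic programming gives

$$v_1'=v_{1/2}-v_1,\quad v_{1/2}'=v_0-v_{1/2},\quad v_0'=-(v_0-v_1)^+,\qquad(v_0,v_{1/2},v_1)(0)=(1,0,0).$$

Up to the time $t_c=4\pi/(3\sqrt3)<3$, the solution is

$$v_{k/2}(t)=\tfrac13+\tfrac23e^{-3t/2}\cos\big(\tfrac{\sqrt3}2t-\tfrac{2\pi k}3\big),\qquad k=0,1,2 .$$

Afterwards $v_0$ is constant, and

$$v_1(t)-v_0(t)=e^{-3t_c/2}(t-t_c)e^{-(t-t_c)}>0. \tag{24}$$

So an empty store is better than a full one for having sediment at a sufficiently distant deadline.

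**E.2 Algae costs**

Let $\varepsilon$ be small and $K=\varepsilon^{-3}$. Choose a smooth function $h$, positive on $(0,\infty)$, such that:

- $h(w)=w$ near 0, and $h=\frac12$ near infinity;
- $h=K$ on $[1,3]\cup[4,4+5K]$;
- $\int_3^4dv/h(v)=\varepsilon$.

Then $f(y)=yh(-\log y)$ is admissible, with $G=\frac12$. Choose a smooth nondecreasing $S$ equal to 0 for $y\le e^{-3}$ and to 1 for $y\ge e^{-2}$.

Let $A(w)$ be the discounted algae cost from level $w$ without flushing. Then $A=1$ on $[0,2]$, $1-1/K\le A\le1$ on $[2,3]$, and $A(w)=A(3)\exp(-\int_3^wdv/h)$ for $w\ge3$. Put $B(w)=A(w)-A(w+1)\in[0,1]$. By Dynkin's formula, the algae cost of any control is

$$A(W_0)-\mathbb E\int_0^\infty e^{-s}\chi_{\{X_s>0\}}B(W_s)\,ds. \tag{25}$$

We have $B\le1/K$ on $[0,2]\cup[4,3+5K]$ and $B\le2\varepsilon$ on $[2,4]$. On $[3,4]$, $B(w)=\int_w^4dv/h+O(\varepsilon^2)$.

Let $W_0=4+Kt$ with $t\in[3,4]$, and let $X_0\in\{0,\frac12,1\}$. We claim that (25) equals

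$$A(W_0)-\tfrac12\varepsilon^2e^{-t}\,\mathbb P(X_t>0)+O(\varepsilon^3), \tag{26}$$

uniformly in $t$ and the control.

The inequality $W_s>3+5K$ requires $n_s>K-1$. So the times with $W_s\notin(2,4)$ contribute $O(1/K)$ to the integral in (25). The interval $(2,4)$ is not entered before time $t$, and at most $2\varepsilon$ is spent in it between two floods. From any state, its expected future contribution is therefore $O(\varepsilon^2)$.

With probability $1-O(\varepsilon)$, we have $n_t\le1/\varepsilon$ and there is no flood or observation in $(t,t+2\varepsilon]$. The complementary event contributes $O(\varepsilon^3)$: the window $(t,t+2\varepsilon]$ contributes at most $4\varepsilon^2$, and the preceding bound applies after it.

On the event itself, $W$ reaches 4 by time $t+\varepsilon^2$, crosses $[3,4]$ in time $\varepsilon$, and is below 1 at time $t+2\varepsilon$. Meanwhile $X=X_t$. This passage contributes $\frac12\varepsilon^2e^{-t}\chi_{\{X_t>0\}}+O(\varepsilon^3)$. A later return to $(2,4)$ requires two floods within time $1/K$, and the expected discounted number of such pairs is $O(1/K)$. This proves (26).

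**E.3 The barrier**

Suppose a control makes a top-up by time $t$ with probability $p$. Then $\mathbb P(X_t=0)\ge v_x(t)-p$, and the extra cost in (23) is at least $\frac38e^{-4}p$. For small $\varepsilon$, this cost exceeds the possible gain $\varepsilon^2p/2$ in (26). Hence, at $y=e^{-4-Kt}$,

$$\Phi(x,y)=\Phi_0(x)+A(4+Kt)-\tfrac12\varepsilon^2e^{-t}(1-v_x(t))+O(\varepsilon^3).$$

By (24), $F(0,y)\le-C\varepsilon^2$ and $F(\frac12,y)\le-\frac14$, uniformly for $t\in[3,4]$. Fix such an $\varepsilon$.

The function $\Phi$ is Lipschitz in $d$, uniformly in the state. So both quantities remain negative for all $d$ slightly below $\frac12$. For these $d$, (9) gives $F_0(0)>0$, while $F_0(\frac12)$ and $F_0(1)$ are negative. Thus $d$ is regular, $\sigma=\bar\sigma$, $\mathbb E\ell_\sigma/\mathbb E\sigma=\frac13$, and $\rho=-\frac16$.

Theorem 2(i) with zero disutility gives (a), and Theorem 1(a) gives the last assertion of (b).

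Put $w_1=4+3K$ and $y_1=e^{2-w_1}$. If $Y_0\ge y_1$, then $W\le w_1$ up to the first refill. After it, no refill occurs at a level in $[w_1,w_1+2]$, and $W$ rises by at most 2 between refills. By induction, every refill level is at most $w_1$. Therefore $W\le w_1+2$ forever, which is the bound in (b). ∎

### Appendix F: Proof of Proposition 3

Here $\lambda=1$, $G=H=0.4$ and $\beta=3/8$. Since $\int z\,\nu(dz)\le1/50$, Markov's inequality gives $\mathbb P(T>10)\ge0.8$. The right side of (5) is thus larger than 2, so (5) holds. Wald's identity gives $\rho\ge0.4-16.8/50>0$.

**Regularity.** Put $U=(\delta+1)F_0+\Lambda F_0^+$, which is comparable to $F_0$ in absolute value. Put $A=(1-e^{-\theta})^{-1}$. For $x>0$, (3) is equivalent to

$$U(x)=A\theta\int_0^x(\Phi_0(u)-\Phi_0(0))e^{-\theta(x-u)}du+(\delta+1)cx+\text{const}.$$

Differentiating gives

$$U'=\theta(AF_0-U)+\theta c(\delta+1-A)x+\text{const}.$$

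So $U'=k(x)U+\alpha(x-x_0)$, with $k$ bounded, $\alpha>0$ and $x_0\in\mathbb R$. After multiplication by an integrating factor, $U$ is monotone on each side of $x_0$, with derivative at least $C|x-x_0|$ in absolute value. Hence $\{|F_0|\le u\}$ has Lebesgue measure $O(\sqrt u)$.

The mean counting measure in (4) has a bounded density on $(0,1)$, because $\nu$ does. At its two atoms, $F_0(0)>0$ and $F_0(1)=-d$. So (4) holds with $\epsilon=1/4$.

**The case $\theta=60$.** We have $\psi:=\int(e^{\xi z}-1)\nu(dz)\le16.8/43.2<G$. Optional stopping gives $\varphi(1)<\mathbb Ee^{\xi L_\sigma-\psi\sigma}\le1$. Hence $\kappa>1$.

**The case $\theta=50$.** Set $g(0)=\frac14$ and $g(x)=\min\{1,e^{2x}/6\}$ for $x>0$. Then $g(1)=1$, $g(x-z)\ge e^{-2z}g(x)$ for $z<x$, and $g(0)\ge\frac32e^{-2x}g(x)$. For $x>0$ it follows that

$$\frac1{g(x)}\int e^{\xi(x\wedge z)}g((x-z)^+)\,\nu(dz)\ge\frac{50}{35.2}\big(1-e^{-35.2x}\big)+\frac32\big(e^{-35.2x}-e^{-35.2}\big)>1.42>\lambda+G .$$

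The bounded process $g(1-\ell_t)e^{\xi\ell_t-Gt}$ therefore has strictly positive drift until $T$.

On $\{T<\sigma\}$, the remaining wait multiplies the mean of $e^Z$ by $\Lambda/(\Lambda+G)=3/11>g(0)$. Since also $g\le1$,

$$\varphi(1)\ge\mathbb E\big[g(1-\ell_{\sigma\wedge T})\,e^{\xi\ell_{\sigma\wedge T}-G(\sigma\wedge T)}\big]>g(1)=1 .$$

Hence $\kappa<1$. Theorem 3 completes the proof. ∎
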